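# ON APERIODIC OPTIMAL POLICIES WHICH PERSIST UNDER SMALL CHANGES OF THE RETURNS AND THE NONZERO TRANSITION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** By a *system* we mean a fully observed Markov decision process with finitely many states, finitely many actions at each state, returns $r(s,a)$ and transition law $q(s'\mid s,a)$. It is *rational* if all these numbers are rational. Put $v_0=0$ and

$$w_n(s,a)=r(s,a)+\sum_{s'}q(s'\mid s,a)\,v_{n-1}(s'),\qquad v_n(s)=\max_a w_n(s,a).$$

A policy $(\cdots,f_n,\cdots,f_1)$ uses the action $f_n(s)$ at $s$ when $n$ steps remain. It is *optimal* if $f_n(s)$ maximizes $w_n(s,\cdot)$ for all $n$ and $s$. It is *eventually periodic* if $f_{n+N}=f_n$ for some $N\ge1$ and all large $n$.

Brown [4] showed that $v_n-nv^*$ is asymptotically periodic, where $v^*$ is the gain; see Schweitzer and Federgruen [8] for the definitive form of this theorem. He deduced that eventually periodic policies come within any $\epsilon>0$ of the optimum, and he left open whether one of them is always exactly optimal. Bather [3] gave an example in which the maximizing decisions do not settle into a period; the subject is surveyed in [5]. More recently, Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [2] showed that value iteration can simulate counter programs.

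There is good reason to expect such behavior to be accidental. Two actions can both be optimal infinitely often only in special circumstances. When $v_n-nv^*$ converges, they must be exactly tied in the limit, and this confines the returns to finitely many hyperplanes (Theorem 6.1). The oscillation in Brown's own example, for instance, disappears when its return $6/5$ is changed slightly. One might therefore hope to take $\epsilon=0$ in Brown's result for almost all systems with a given transition graph, or at least for a dense set of them.

We show that this is false, and that insensitivity to the data places essentially no restriction on the sequence of optimal actions.

An *$\epsilon$-perturbation* of a system has the same states and actions. Each of its returns and transition probabilities differs from the original by less than $\epsilon$, and probabilities which were zero remain zero. Apart from the condition that probabilities sum to 1, the changes are unrelated to one another, and they need not be rational. The set of all $\epsilon$-perturbations, for some $\epsilon>0$, is a *neighborhood* of the system.

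A *window* consists of a state $s$, two actions $a,a'$ at $s$, and an arithmetic progression of positive integers $Dn+L$, $n\ge1$, with $D\ge 1$. A system *displays* the sequence of signs $\sigma_1,\sigma_2,\cdots$ in this window if the set of maximizers of $w_{Dn+L}(s,\cdot)$ is $\{a\}$, $\{a,a'\}$ or $\{a'\}$ according as $\sigma_n$ is $+$, $0$ or $-$.

Our main result (Theorem 5.1 and Corollary 5.2) is the following.

> *Every sequence displayed by some rational system is displayed, in one fixed window, by all systems in a neighborhood of another rational system. The latter can be chosen with deterministic transitions at all states but one.*

Since every neighborhood contains a rational system, this describes exactly which sequences can be displayed throughout a neighborhood. In particular there is a neighborhood in which no system has an eventually periodic optimal policy. The optimal actions in the window may even fail to have limiting frequencies, and it is undecidable whether a given action is ever optimal in a window, even when the answer is known to be constant on a given neighborhood (Corollary 5.3). In another neighborhood, almost every system displays a normal sequence (Theorem 5.4).

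The last section shows that zero probabilities must be kept zero for these results to hold. It also shows that the oscillation of $v_n-nv^*$ permitted by Brown's theorem is indispensable to them.

The construction uses a long deterministic cycle, which turns the residue of the remaining time into a memory. In this memory we store a path in a graph, representing the state of the system being imitated. The controller exchanges pieces of the stored path for pieces of paths offered to him. He walks at once through whatever he discards, and at the end he walks through what he has kept. His choices thus affect the order in which he collects the returns of the graph but not their total, so the ties between his choices survive perturbation.

We know of no earlier example of aperiodicity in this model which persists under perturbation of the returns. Several ingredients are borrowed. Equally likely events are obtained from a coin of unknown bias as in von Neumann [9]. Storing data in the digits of the remaining time is familiar from countdown games [6]. Lemma 2.3 and its use for counter machines are versions of the reductions in [2]; for linear recurrences compare [1]. Our systems are very large, and we do not determine how few states would suffice.

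**2. Preliminaries.** We sometimes start the recursion from a *terminal vector* $v_0=X$ in place of $0$. Vectors are measured in the maximum norm.

LEMMA 2.1. *The differences $w_n(s,a)-w_n(s,a')$ are unchanged if one constant is added to all returns. They are also unchanged if the terminal vector $X$ is replaced by $0$ and each $r(s,a)$ is replaced by*

$$r(s,a)+\sum_{s'}q(s'\mid s,a)X(s')-X(s).$$

PROOF. By induction, the first operation adds $n$ times the constant to $w_n$, and the second subtracts $X(s)$ from $w_n(s,a)$. ∎

DEFINITION. A *test system* is a rational system with all returns zero and with a distinguished state $x_0$ having exactly two actions $a,a'$. For a terminal vector $u$, we write $u_n$ for its $n$-step optimal value and put

$$\Delta_n(u)=\sum_x\,[q(x\mid x_0,a)-q(x\mid x_0,a')]\,u_{n-1}(x).$$

The next lemma removes all sensitivity to the terminal vector.

LEMMA 2.2. *Let $a,a'$ be actions at a state $s$ of a rational system $M$. There are a test system and a rational vector $u^\circ$ such that, whenever $|u-u^\circ|<1/2$, the number $\Delta_{n+1}(u)$ has the sign of $w_n(s,a)-w_n(s,a')$ for all $n\ge1$.*

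PROOF. After an increasing rational affine change of the returns, we may assume $0\le r\le1$. Adjoin new states $\top,\bot,\omega_0,\omega_1,\omega_2,x_0$, and define the actions as follows.

An action $b$ at an old state $x$ now leads to each old state $x'$ with probability $q(x'\mid x,b)/2$, to $\top$ with probability $r(x,b)/2$, and otherwise to $\bot$. An action at $\top$ leads to $\top$ or $\bot$ with probability $1/2$ each, and an action at $\bot$ leads to $\bot$. The two actions at $x_0$ have the laws just given to $a$ and $a'$ at $s$. Each $\omega_j$ leads to $\omega_0$. Finally, $\bot$ and the old states have an extra action leading to $\omega_1$, and $\top$ has an extra action leading to $\omega_2$.

Let $u^\circ(\omega_j)=j$, and let $u^\circ=0$ elsewhere. If $|u-u^\circ|<1/2$, then $u(\omega_2)>u(\omega_1)$, and $u(\omega_1)$ exceeds all the remaining entries. Put $A=u(\omega_1)$ and $B=u(\omega_2)-A>0$. We claim that for $n\ge0$ and every old state $x$,

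$$u_{n+1}(\bot)=A,\qquad u_{n+1}(\top)=A+2^{-n}B,\qquad u_{n+1}(x)=A+2^{-n}Bv_n(x).$$

For $n=0$ the extra actions are optimal and give these values. Afterwards they are worth $u(\omega_0)<A$, while the other actions are worth at least $A$, so the claim follows by induction from the recursion for $v_n$. The same calculation gives $\Delta_{n+1}(u)=2^{-n}B\,[w_n(s,a)-w_n(s,a')]$. ∎

LEMMA 2.3. *Suppose each coordinate of $\Phi:\mathbb R^k\to\mathbb R^k$ is the maximum of two rational linear forms. There is a test system with states $0,1,\cdots,k,x_0$ for which $\Delta_n(u)$ has the sign of the first coordinate of $\Phi^{n-1}(\xi)$, where $\xi_i=u(i)-u(0)$.*

PROOF. From $0$, move uniformly to $0,\cdots,k$. For each form $\sum_j c_j\xi_j$ occurring in the $i$th coordinate of $\Phi$, give $i$ an action which leads to $j\ge1$ with probability $(k+1)^{-1}+\zeta c_j$ and to $0$ with probability $(k+1)^{-1}-\zeta\sum_jc_j$. Here $\zeta>0$ is one sufficiently small rational number. Since $\Phi$ is positively homogeneous, $u_n(i)-u_n(0)=\zeta^n[\Phi^n(\xi)]_i$. Let the two actions at $x_0$ lead to $1$ and to $0$. ∎

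**3. A game of exchanging paths.** Fix a test system with state set $S$, and let $Z$ be its set of state–action pairs. Let $m$ be a common denominator of its transition probabilities. For each $z\in Z$, list states $\delta(z,1),\cdots,\delta(z,m)$ so that each $x$ occurs $mq(x\mid z)$ times. Put $\delta(z,0)=x_0$.

We define a directed graph $\Gamma$ with six layers:

1. a source $o$;
2. *left gates* $\alpha'$ and $\alpha_i$, for $i\in\{0,\cdots,m,*\}$;
3. *left vertices* $(x,i)$, for $x\in S$ and $i\in\{0,\cdots,m,*\}$;
4. *right vertices*, namely the elements of $S$ and of $Z$;
5. *right gates* $\beta',\beta_S,\beta_Z$;
6. a sink $o'$.

There are arcs from $o$ to all left gates and from all right gates to $o'$. The vertex $(x,i)$ receives arcs from $\alpha_i$ and $\alpha'$. A right vertex sends an arc to $\beta'$, and an arc to $\beta_S$ or $\beta_Z$ according as it belongs to $S$ or $Z$. The *middle arcs* are

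$$(x,i)\to x\ \ \text{for all } i,\qquad (x,*)\to z\ \ \text{if the state of } z \text{ is } x,\qquad (\delta(z,i),i)\to z\ \ \text{for } 0\le i\le m.$$

A *path* always runs from $o$ to $o'$. We name it by its four inner vertices and identify it with the indicator vector of its arcs. For $x\in S$, and for a pair $z$ with state $x$, put

$$y_x=[\alpha_*,(x,*),x,\beta_S],\qquad y_z=[\alpha_*,(x,*),z,\beta_Z].$$

A player holds a path $y$. In one *round*, a coin with faces $0,1$ is tossed and a path $b$ is offered. The player replaces $y$ by a path $y'\le y+b$, which is required to pass through certain gates. The remainder $y+b-y'$ is a nonnegative integral flow of value one, and hence is itself a path. We call it the *discarded path*.

Let $\beta$ be $\beta_S$ or $\beta_Z$. A *right move for $(\alpha_i,\beta)$* has one round for each path $[\alpha_i,l,l',\beta]$, taken in a fixed order. The offer in that round is $[\alpha',l,l',\beta]$. The gate $\alpha_i$ is required in every round, and $\beta$ is required as well in the last round. A *left move for $(\alpha_i,\beta)$* is defined symmetrically: the offers are $[\alpha_i,l,l',\beta']$, the gate $\beta$ is always required, and $\alpha_i$ is required as well in the last round. A move has $|S|$ rounds if $\beta=\beta_S$, and $|Z|$ rounds if $\beta=\beta_Z$.

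LEMMA 3.1. *Suppose a right move for $(\alpha_i,\beta)$ begins with a path which passes through $\alpha_i$ and the left vertex $l$, and avoids $\beta'$. The paths with which the player can complete the move are exactly those through $\alpha_i$, $l$ and $\beta$. The symmetric statement holds for left moves.*

PROOF. The offers avoid $\alpha_i$, so the new path must keep the arc $\alpha_i\to l$. Neither the held path nor the offer uses $\beta'$, and each right vertex has only one arc to another gate. The player can therefore only keep his path or, if the offer passes through $l$, adopt the part of the offer after $l$. Every continuation from $l$ through $\beta$ is offered once, and can be kept to the end. Reversing the arcs gives the statement for left moves. ∎

A *cycle* consists of $T=2|S|+2|Z|+m$ rounds, in five parts.

(i) A right move for $(\alpha_*,\beta_Z)$. Its last two offers pass through $z_1=(x_0,a)$ and $z_2=(x_0,a')$, in that order.

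(ii) $m$ rounds in which a fixed path through $\alpha'$ and $\beta'$ is offered, and both $\alpha_*$ and $\beta_Z$ are required. The held path cannot change. If exactly one of these $m$ tosses is a $1$, let $i\in\{1,\cdots,m\}$ be its place. Otherwise let $i=0$.

(iii) A left move for $(\alpha_i,\beta_Z)$.

(iv) A right move for $(\alpha_i,\beta_S)$.

(v) A left move for $(\alpha_*,\beta_S)$.

By 3.1, part (i) takes $y_x$ to $y_z$, where the player chooses $z$ among the pairs with state $x$. With $x'=\delta(z,i)$, parts (iii), (iv) and (v) then necessarily end with

$$[\alpha_i,(x',i),z,\beta_Z],\qquad[\alpha_i,(x',i),x',\beta_S],\qquad y_{x'}.\tag{1}$$

NOTATION. A *stage* $h$ is the word formed by the tosses made so far in the current cycle, so $0\le|h|<T$. After the toss $k$ the stage is $hk$, which is read as the empty word $\emptyset$ if its length is $T$. Let $b_h$ be the offer in the round which begins at $h$. Let $K_h$ be the set of gates required in the round which leads to $h$; thus $K_\emptyset=\{\alpha_*,\beta_S\}$.

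A *position* is a pair $(h,y)$ in which the path $y$ passes through the gates of $K_h$. Its *$k$-successors* are the positions $(hk,y')$ with $y'\le y+b_h$. The positions at stage $\emptyset$ are the pairs $(\emptyset,y_x)$, and we call them *viable*. By downward induction on $|h|$, a position with $h\ne\emptyset$ is called viable if it has a viable $k$-successor for both $k=0$ and $k=1$. Thus a position is viable when the player can be sure of completing the cycle. By 3.1, the positions $(\emptyset,y_x)$ also have viable successors for both tosses.

Fix any positive numbers $p_0,p_1$ and any vector $u$. For viable $(h,y)$, and $t\ge0$ with $t+|h|\equiv0\pmod T$, define

$$g_0(\emptyset,y_x)=u(x),\qquad g_t(h,y)=\sum_{k=0}^1p_k\max_{y'}g_{t-1}(hk,y'),\tag{2}$$

where the maximum is over the viable $k$-successors.

LEMMA 3.2. *Put $p=p_0+p_1$ and $\theta=mp_1p_0^{m-1}p^{T-m}$. If $|h|=|Z|$ and $n\ge1$, then*

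$$g_{nT-|Z|}(h,y_{z_1})-g_{nT-|Z|}(h,y_{z_2})=p^{-|Z|}\theta^n\Delta_n(u).$$

PROOF. We show by induction that $g_{nT}(\emptyset,y_x)-\theta^nu_n(x)$ does not depend on $x$. This is clear for $n=0$.

Give a word of tosses the product of its $p_k$ as weight. Among the words for parts (ii)–(v), those giving any one value $i\in\{1,\cdots,m\}$ have total weight $p^{-|Z|}\theta/m$. Those giving $i=0$ lead to $y_{x_0}$ whatever $z$ is. By (1) and the induction hypothesis,

$$g_{nT-|Z|}(h,y_z)=c_n+p^{-|Z|}\theta^n\sum_xq(x\mid z)\,u_{n-1}(x),$$

with $c_n$ independent of $z$ and $h$. This gives the formula in the lemma. The tosses in part (i) have total weight $p^{|Z|}$ and do not affect the player's options. Maximizing over the pairs $z$ with a given state therefore completes the induction. ∎

**4. A system which enforces the game.** This section proves the following result.

THEOREM 4.1. *Given a test system, a rational vector $u^\circ$ and a rational $\rho>0$, one can compute a rational system $\hat M$, a window, and a rational $\epsilon>0$ with these properties.*

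(a) *All transitions of $\hat M$ are deterministic except at one state, which has one action with three outcomes.*

(b) *Each $\epsilon$-perturbation of $\hat M$ determines a vector $u$ with $|u-u^\circ|<\rho$, and displays the signs of $\Delta_1(u),\Delta_2(u),\cdots$ in the window.*

(c) *For each fixed perturbed law, $u$ is an affine function of the returns, and the linear part of this function is onto.*

Multiplying $u$ by a positive number, or adding one constant to all its entries, does not change the sign of $\Delta_n(u)$. After rescaling $\rho$, we may thus assume $-1\le u^\circ\le0$. We may also assume $\rho\le1$. Put $\gamma=3^{-T}$ and $\eta=\gamma/2$.

*The network.* To $\Gamma$ adjoin nodes $C,N_0,N_1,N_2,E$, and three *exit edges*, leading from $\beta_S$, $\beta_Z$ and $o'$ to $E$. We label edges with integer vectors having one coordinate for each stage, each arc of $\Gamma$ and each exit edge. The unit vectors are written $e_h$ and $e_f$. The complete list of edges is as follows.

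- Each arc of $\Gamma$ and each exit edge $f$, with label $-e_f$.
- The edges $C\to N_k$ for $k=0,1,2$, the edge $o'\to C$, and a loop at $E$, all with label $0$.
- For each stage $h$ and each $k\in\{0,1\}$, an edge $N_k\to o$ with label $e_{hk}-e_h+b_h$.
- For each stage $h$, an *audit edge*. It leads from $N_2$ to the left gate in $K_h$, or to $o$ if there is none. Its label is $-e_h-j_h+e_{f(h)}$. Here $j_h$ is the indicator of the arcs joining the gates in $K_h$ to $o$ or $o'$, and $f(h)$ is the exit edge at the right gate in $K_h$, or at $o'$ if there is none.

Number the coordinates $1,\cdots,J$, and put

$$\lambda(\xi)=\sum_{j=1}^J\xi_j10^j,\qquad d=10^{J+1}.$$

The numbers $\lambda(\xi)$ and $d/2$ are even. For an integer vector $\xi$,

$$0<|\xi|\le4\quad\text{implies}\quad0<|\lambda(\xi)|<d/2.\tag{3}$$

An edge with label $\xi$ has *length* $d-\lambda(\xi)$, except that $C\to N_2$ has length $d+1$. All lengths lie between $d/2$ and $2d$, and $C\to N_2$ is the only edge of odd length.

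*The system.* The states are the pairs $(\nu,j)$, where $\nu$ is a node and $0\le j<2d$. For $j\ge1$, the only action at $(\nu,j)$ leads to $(\nu,j-1)$. To take an edge $\nu\to\nu'$ of length $\ell$ is to move from $(\nu,0)$ to $(\nu',\ell-1)$. At $(C,0)$ the only action takes the edge to $N_k$ with probability $p_k=1/3$. At every other $(\nu,0)$, the actions are the edges leaving $\nu$.

The return is $-1$ at $(C,0)$ and $0$ elsewhere. Put

$$\tau(t,\xi)=8dt-d/2+\lambda(\xi),$$

and call an integer *good* if it is congruent to $-d/2-1$ modulo $d$. Good integers are odd. The terminal vector is given by

$$X(E,j)=0\ \text{ if } -j \text{ is good},\qquad X\bigl(C,-\tau(0,e_\emptyset+y_x)\bigr)=-3+\eta u^\circ(x),$$

and $X=-4$ at all other states. By (3), the numbers $-\tau(0,e_\emptyset+y_x)$ are distinct and lie strictly between $0$ and $d$.

Let $\hat M$ be obtained by removing the terminal vector as in 2.1. It satisfies (a). Put

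$$\kappa=\gamma\rho/1000,\qquad\epsilon=\kappa/(52d).$$

*The recursion.* Consider any $\epsilon$-perturbation of $\hat M$. Apply 2.1 in reverse, with the perturbed law and the same $X$. This gives a system with terminal vector $X$ whose returns are within $13\epsilon$ of the values $-1$ and $0$ specified above. Then add a constant to all returns so that the $d$ returns on the loop at $E$ sum to zero. The returns are now within $26\epsilon$ of the specified values, and the maximizing actions have not changed.

Let $R(\nu,j)$ be the sum of the returns at $(\nu,1),\cdots,(\nu,j)$. Define

$$U'_\nu(n)=v_n(\nu,0)\quad(n\ge0),\qquad U'_\nu(-j)=X(\nu,j)-R(\nu,j)\quad(0\le j<2d).$$

We call the values with nonpositive argument *initial values*. For all $n\ge0$ we have $v_n(\nu,j)=R(\nu,j)+U'_\nu(n-j)$. Hence taking an edge $f:\nu\to\nu'$ of length $\ell$ with $n\ge1$ steps remaining is worth

$$c(f)+U'_{\nu'}(n-\ell),$$

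where $c(f)$ is the return of the action taken plus $R(\nu',\ell-1)$. We extend $c$ additively to walks and to integer combinations of arcs.

Write $U$ for $U'$ in the unperturbed case. The perturbation changes each $c(f)$, each initial value and each $p_k$ by at most $\kappa$. Since $c$ vanishes on the loop at $E$, we have $|U'_E(n)-U_E(n)|\le\kappa$ for all $n$. Moreover $U_E(n)$ is $0$ for good $n$ and $-4$ otherwise.

A *route* is a walk from $C$ which ends on its first subsequent arrival at $C$ or $E$. It has at most eight edges. We use *time* to mean the number of steps remaining. For $n\ge1$,

$$U'_C(n)=\sum_{k=0}^2p_k\max_W\,\bigl[c(W)+U'_{\mathrm{end}(W)}(n-\mathrm{length}(W))\bigr],\tag{4}$$

where $W$ ranges over the routes through $N_k$, each cut off at the first node, if any, which it reaches at a nonpositive time. The bracket is the *value* of $W$, and its second term is the *end value*. In the unperturbed case $c(W)=-1$.

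Call an integer vector *small* if its norm is at most 2 and its exit coordinates are zero. The *code* of a position $(h,y)$ is the small vector $e_h+y$.

LEMMA 4.2. *Consider routes starting at time $\tau(t,\xi)$, where $t\ge1$ and $\xi$ is small. None is cut off before its last node. Furthermore:*

(a) *A route ends at $E$ at a good time if and only if $\xi$ is the code of a position $(h,y)$ and the route takes the audit edge for $h$, follows $y$, and leaves by $f(h)$.*

(b) *Suppose $\xi$ is the code of $(h,y)$ and $k\in\{0,1\}$. A route through $N_k$ which ends at $C$ does so at a time $\tau(t-1,\xi')$ with $\xi'$ small. If $\xi'$ is a code, it is the code of a $k$-successor $(hk,y')$. Each $k$-successor arises from exactly one such route, which uses the edge $N_k\to o$ belonging to $h$ and then the discarded path $y+b_h-y'$.*

PROOF. Let $\xi'$ be $\xi$ plus the labels of the first $j\ge1$ edges. Then $|\xi'|\le4$, and the time is $\tau(t,\xi')-jd$, less one if the route passes through $N_2$. For $j\le7$ this is at least $d/2+\lambda(\xi')-1$, which is positive by (3) and parity. This proves the first assertion.

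By (3), a route ending at $E$ arrives at a good time exactly when it passes through $N_2$ and its final $\xi'$ is zero. Suppose it uses the audit edge for $h$. The stage coordinates of $\xi'$ vanish exactly when the stage part of $\xi$ is $e_h$. The exit coordinates vanish exactly when the route leaves by $f(h)$. In that case $j_h$ and the arcs of the route together form a path through the gates of $K_h$, and the arc coordinates vanish exactly when this path is the arc part of $\xi$. This proves (a).

A route as in (b) has eight edges. If it uses the edge belonging to the stage $\bar h$ and the path $\bar y$, then

$$\xi'=(e_h+e_{\bar hk}-e_{\bar h})+(y+b_{\bar h}-\bar y),$$

which is small. If $\bar h\ne h$, the coordinate $\bar h$ equals $-1$, so $\xi'$ is not a code. If $\bar h=h$, then $\xi'=e_{hk}+(y+b_h-\bar y)$, and the remaining assertions follow. ∎

LEMMA 4.3. *In the unperturbed system:*

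(a) *$-5\le U_\nu(n)\le0$ and $U_C(n)\le-1$ always, and $U_C(n)\le-3$ for even $n$.*

(b) *If $(h,y)$ is viable, $t\ge0$ and $t+|h|\equiv0\pmod T$, then $U_C(\tau(t,e_h+y))\ge-3-\gamma/2$.*

(c) *If $\xi$ is small and is not the code of a viable position, then $U_C(\tau(t,\xi))\le-3-\gamma$ for all $t\ge0$.*

PROOF. Let $m_k$ be the largest end value among the routes through $N_k$. Then (4) reads

$$U_C(n)=-1+(m_0+m_1+m_2)/3.\tag{5}$$

(a) All returns and initial values are nonpositive, and the initial values at $C$ lie in $[-4,-3]$. From any node other than $C$, the controller can head for $E$ without meeting $C$, which secures at least $-4$. This gives the first two bounds. If $n$ is even, a route through $N_0$ or $N_1$ ends at an even time, so by induction its end value is at most $-3$. Thus $m_0,m_1\le-3$ and $m_2\le0$, and (5) gives $U_C(n)\le-3$.

(b) For $t=0$ this follows from the choice of $X$. For $t\ge1$, Lemma 4.2 and induction give $m_2=0$ and $m_0,m_1\ge-3-\gamma/2$. Apply (5).

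(c) If $t=0$, then (3) shows that the value is $-4$, which is at most each of the bounds below. Let $t\ge1$. If $\xi$ is not a code at all, then $m_2\le-1$ by (a) and 4.2(a). The value is then at most $-3-1/3$.

Now let $\xi$ be the code of a nonviable position $(h,y)$, so that $1\le|h|<T$. We prove the bound $-3-3^{-(T-|h|+1)}$ by downward induction on $|h|$. Choose $k$ for which there is no viable $k$-successor. By 4.2(b), a route through $N_k$ ends at $E$ at an even time, or at $C$ with a small vector which is not a code, or at $C$ with the code of a nonviable position at the stage $hk\ne\emptyset$. In each case its end value is at most $-3-3^{-(T-|h|)}$. Equation (5) gives the bound. Since $|h|\ge1$, this proves (c). ∎

The next estimate is uniform in the horizon.

LEMMA 4.4. *$|U'_C(n)-U_C(n)|\le200\kappa$ for all $n$.*

PROOF. Put $\mu=40\kappa<1$. Since $|U_C|\le5$, it suffices to prove

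$$(1+\mu)U_C(n)\le U'_C(n)\le(1-\mu)U_C(n).$$

This holds for $n\le0$. Assume it below some $n\ge1$, and let $m_k$ be as in (5). The perturbation changes $c(W)$ by at most $8\kappa$, and changes an end value at a node other than $C$ by at most $\kappa$. The $k$th maximum in (4) therefore lies between

$$-1-9\kappa+(1+\mu)m_k\quad\text{and}\quad-1+9\kappa+(1-\mu)m_k.$$

Also $\sum p_km_k$ is within $15\kappa$ of $U_C(n)+1$. Hence

$$(1+\mu)U_C(n)+\mu-39\kappa\le U'_C(n)\le(1-\mu)U_C(n)-\mu+24\kappa,$$

which completes the induction. ∎

PROOF OF THEOREM 4.1. Let $(h,y)$ be viable, and let $t\ge1$ with $t+|h|\equiv0\pmod T$. Consider the routes starting at time $\tau(t,e_h+y)$. Call such a route *correct* if it is the route of 4.2(a), or a route of 4.2(b) leading to a viable successor.

By 4.2 and 4.3, in the unperturbed system every correct route through $N_k$ is worth at least $\gamma/2$ more than every incorrect route through $N_k$. By 4.4, the perturbation changes the value of a route by at most $208\kappa<\gamma/4$. Thus *every correct route through $N_k$ remains strictly better than every incorrect one.*

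We now compute exactly. For viable positions put

$$G_t(h,y)=U'_C(\tau(t,e_h+y))-c(y),$$

and define $u$ by $G_0(\emptyset,y_x)=-3+\eta u(x)$. Then $|u-u^\circ|\le6\kappa/\eta<\rho$.

The correct route to $(hk,y')$ collects $c(y)+c(b_h)-c(y')$ in $\Gamma$, and its other edges depend only on $h$ and $k$. Its value is therefore

$$c(y)+G_{t-1}(hk,y')+\text{a term depending only on } h \text{ and } k.\tag{6}$$

The correct route through $N_2$ collects $c(y)-c(j_h)$ in $\Gamma$. Its other edges and its time of arrival at $E$ depend only on $h$ and $t$. Its value is therefore $c(y)$ plus a term depending only on $h$ and $t$.

Substitute these values in (4). Because $p_0+p_1+p_2=1$, the terms $c(y)$ cancel, leaving

$$G_t(h,y)=A_t(h)+\sum_{k=0}^1p_k\max_{y'}G_{t-1}(hk,y'),$$

where $A_t(h)$ does not depend on $y$, and the maximum is over the viable $k$-successors. Compare this with (2), using the perturbed $p_0,p_1$ and the vector $u$ just defined. By induction on $t$,

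$$G_t(h,y)-\eta g_t(h,y)\ \text{ does not depend on } y.\tag{7}$$

It remains to choose the window. Fix a stage $h$ of length $|Z|-1$, and take $y=y_{z_1}$ and $t=nT-|Z|+1$. The offer is $[\alpha',(x_0,*),z_2,\beta_Z]$. The position $(h,y)$ is viable, and its $0$-successors are $(h0,y_{z_1})$ and $(h0,y_{z_2})$, both viable. The two correct routes through $N_0$ share their first four edges,

$$C\to N_0\to o\to\alpha'\to(x_0,*).$$

They reach the node $(x_0,*)$ at a time $Dn+L\ge1$, where $D=8dT$ and $L$ depends neither on $n$ nor on the perturbation. There the first route takes the arc to $z_2$, which we call $\hat a$, and the second takes the arc to $z_1$, which we call $\hat a'$.

Every other way of completing these four edges to a route is incorrect. So at the state $\hat s=((x_0,*),0)$ and this time, every other action is strictly worse than $\hat a$ and $\hat a'$, and the best completions after $\hat a$ and $\hat a'$ are the two correct routes. By (6), (7) and 3.2,

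$$w_{Dn+L}(\hat s,\hat a)-w_{Dn+L}(\hat s,\hat a')=\eta\,p^{-|Z|}\theta^n\Delta_n(u).$$

This proves (b).

When the law is fixed, every operation used to define $u$ is affine in the returns. By varying only the returns at the states $(C,j)$, $j\ge1$, we can move the sums $R(C,-\tau(0,e_\emptyset+y_x))$ independently, since they have distinct positive numbers of terms. This affects neither the numbers $c(y_x)$ nor the constant used to normalize the loop. Hence (c) holds. ∎

**5. Sequences displayed throughout a neighborhood.**

THEOREM 5.1. *Let $a,a'$ be actions at a state $s$ of a rational system $M$, and let $\sigma_n$ be the sign of $w_n(s,a)-w_n(s,a')$. One can compute a rational system $\hat M$ with deterministic transitions at all states but one, a window, and a rational $\epsilon>0$, such that every $\epsilon$-perturbation of $\hat M$ displays $\sigma_1,\sigma_2,\cdots$ in that window.*

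PROOF. Apply 4.1 with $\rho=1/2$ to the test system of 2.2, and omit the first term of the progression. ∎

The zeros of $\sigma$ are reproduced too. Thus even exact ties, at an irregular set of horizons, can persist throughout a neighborhood.

COROLLARY 5.2. *A sequence is displayed in a fixed window by all systems in some neighborhood if and only if it is displayed by some rational system.*

PROOF. Every neighborhood contains a rational system. For the converse, apply 5.1 and pass to a subprogression. ∎

COROLLARY 5.3. (a) *There is a neighborhood in which no system has an eventually periodic optimal policy. More strongly, there is a window in which all its members display one sequence without zeros, and the frequency of $+$ in this sequence has lower limit $1/3$ and upper limit $2/3$.*

(b) *No algorithm decides, given a rational system, a window and a rational $\epsilon>0$, whether the second action of the window is optimal at some horizon of the window. This remains so under the promise that all $\epsilon$-perturbations display one and the same sequence without zeros.*

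PROOF. Consider a counter machine. Each instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the result. A halting instruction simply repeats itself. Assign a sign $\pm$ to each instruction.

Describe a configuration by the counters, the indicators $I_j$ of the current instruction, and the numbers $I_j^0=\max(I_j-c,0)$, one for each instruction $j$ which tests a counter $c$. Thus $I_j^0$ indicates a test which finds zero, and $I_j-I_j^0$ indicates a test which does not. The next counters and indicators are linear in these coordinates, and each next $I_j^0$ is the maximum of a linear form and $0$. Adjoin $\sum_j\pm I_j$, with the assigned signs, as first coordinate.

One step of the machine is now given by a map $\Phi$ as in 2.3. By 2.3 and 2.1, the signs of the successive instructions of a run are displayed by a rational system. By 5.1 they are displayed throughout a neighborhood, which can be computed from the machine.

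For (a), start with counters $1$ and $0$. Alternately empty the first counter into the second and the second into the first, adding two units for each unit removed. Mark the first loop $+$ and the second $-$. The successive runs of equal signs have lengths $3\cdot2^j+1$, $j=0,1,\cdots$, which gives the stated limits. An eventually periodic policy would be eventually periodic along the window, so none is optimal.

For (b), mark the halting instruction $-$ and all others $+$. The halting problem for counter machines is undecidable [7]. ∎

In these examples the displayed sequence does not change with the data. It can also depend on the data as irregularly as possible. A sequence of signs $\pm$ is *normal* if every block of $k$ signs occurs in it with limiting frequency $2^{-k}$, for every $k$.

THEOREM 5.4. *There are a neighborhood and a window with the following property. For every transition law occurring in the neighborhood, and Lebesgue almost every choice of returns in it, the system displays a normal sequence.*

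PROOF. Apply 2.3 to $\Phi(\xi_1,\xi_2)=(2|\xi_1|-\xi_2,\ \xi_2)$. Then apply 4.1 with $\rho=1/4$, with $u^\circ(2)=1$, and with $u^\circ=0$ elsewhere. For $|u-u^\circ|<1/4$ we have $|\xi_1|<1/2<\xi_2$. The displayed signs are therefore those of the orbit of $\xi_1/\xi_2\in(-1,1)$ under the map $x\mapsto2|x|-1$.

This map takes each of $(-1,0)$ and $(0,1)$ affinely onto $(-1,1)$. Under normalized Lebesgue measure the signs are thus independent and fair, and they form a normal sequence for almost every starting point. The exceptional vectors $u$ form a null set, and by 4.1(c) so do the exceptional returns. ∎

**6. The convergent case.** We finish with an elementary result, of a familiar kind, which shows why the construction needs a periodic cycle and why zero probabilities must stay zero.

THEOREM 6.1. *For each transition law there is a finite union $H$ of hyperplanes in the space of returns with the following property. If $r\notin H$ and $v_n-nv^*$ converges, then for all large $n$ the maximizing action at each state is unique and independent of $n$.*

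PROOF. Write $v_n=nv^*+Y+o(1)$, and let $q_{s,a}$ be the row vector $q(\cdot\mid s,a)$. If $a$ is a maximizer at $s$ for infinitely many $n$, then passing to the limit along these $n$ gives

$$q_{s,a}v^*=v^*(s),\qquad r(s,a)=v^*(s)+Y(s)-q_{s,a}Y.\tag{8}$$

Every state has at least one such action. Suppose some state has two. If $S$ denotes the state set, then (8) holds on a set $P$ of $|S|+1$ state–action pairs.

Let $K$ be the space of vectors $g$ with $q_{s,a}g=g(s)$ for all $(s,a)\in P$. The linear map

$$K\times\mathbb R^S\to\mathbb R^P,\qquad(g,Y)\mapsto\bigl(g(s)+Y(s)-q_{s,a}Y\bigr)_{(s,a)\in P},$$

vanishes on $\{0\}\times K$. Its image therefore has dimension at most $|S|$. By (8), this image contains the restriction of $r$ to $P$. So $r$ lies in a hyperplane determined by $q$ and $P$. Let $H$ be the union of these hyperplanes over the finitely many $P$. ∎

COROLLARY 6.2. (a) *In a neighborhood as in 5.3(a) or 5.4, for each law, $v_n-nv^*$ fails to converge for almost all returns.*

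(b) *If zero probabilities may also be perturbed, every system is a limit of systems all of whose optimal policies are eventually stationary. Hence 5.3(a) and 5.4 fail for this larger class of perturbations.*

PROOF. Part (a) is immediate from 6.1. For (b), first make all transition probabilities positive by a small change. Then $v_n-nv^*$ converges for every choice of returns, by Theorem 5.4 of Brown [4]. Now move the returns slightly so as to avoid $H$. ∎

## REFERENCES

[1] AKSHAY, S., ANTONOPOULOS, T., OUAKNINE, J. and WORRELL, J. (2015). Reachability problems for Markov chains. *Inform. Process. Lett.* **115** 155–158.

[2] BALAJI, N., KIEFER, S., NOVOTNÝ, P., PÉREZ, G. A. and SHIRMOHAMMADI, M. (2019). On the complexity of value iteration. *Proc. ICALP 2019.* arXiv:1807.04920.

[3] BATHER, J. (1973). Optimal decision procedures for finite Markov chains. Part I: Examples. *Adv. Appl. Probab.* **5** 328–339.

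[4] BROWN, B. W. (1965). On the iterative method of dynamic programming on a finite space discrete time Markov process. *Ann. Math. Statist.* **36** 1279–1285.

[5] FEDERGRUEN, A. and SCHWEITZER, P. J. (1977). *Discounted and Undiscounted Value-Iteration in Markov Decision Problems: A Survey.* Report BW 78/77, Mathematisch Centrum, Amsterdam.

[6] JURDZIŃSKI, M., LAROUSSINIE, F. and SPROSTON, J. (2008). Model checking probabilistic timed automata with one or two clocks. *Log. Methods Comput. Sci.* **4**, no. 3.

[7] MINSKY, M. L. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs.

[8] SCHWEITZER, P. J. and FEDERGRUEN, A. (1977). The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.* **2** 360–381.

[9] VON NEUMANN, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12** 36–38.
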